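# Pointwise Minimax Rates for Semi-Supervised Regression under Nondegenerate Differential Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data are expected to help in regression when the shape of the regression function $m$ is tied to the shape of the covariate density $p$. We take the tie to be one smooth partial differential equation in $m$ and $p$, of any order and possibly nonlinear. We find the pointwise minimax risk, up to constants, for $n$ labels and $N\ge n$ covariates in dimension $D\ge2$. The result needs a generic nondegeneracy condition and Hölder smoothness above an explicit threshold. The lower bounds are for an equation imposed on a sufficiently small ball.

Suppose $m$ and $p$ enter with the same order and have smoothness $s$. If the equation is elliptic in $m$, the risk is $n^{-1}+N^{-2s/(2s+D)}$. Otherwise it is $n^{-2s/(2s+D-1)}+(nN)^{-s/(2s+D)}$, so the effective sample size is $\sqrt{nN}$ until the first term takes over. If a non-elliptic equation involves fewer derivatives of $p$ than of $m$, unlabeled data do not improve the rate.

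## 1 Introduction

Let $X_1,\dots,X_N\in\mathbb R^D$ be drawn from a density $p$, and suppose that responses $Y_i$ are available only for $i\le n$. The goal is to estimate $m(x)=\mathbb E(Y\mid X=x)$. How much is an unlabeled point worth, compared with a labeled one? Castelli and Cover (1996) studied this question for mixtures. In nonparametric problems the answer depends on how $m$ is related to $p$.

Lafferty and Wasserman (2007) argued that the usual semi-supervised smoothness assumption is too weak to change rates of convergence. They proposed to relate the derivatives of $m$ to those of $p$ instead. For equal Hessians and known $p$ they obtained the upper bound $n^{-8/(8+D)}$, and they suggested letting the Hessian of $m$ be a parametrized function of $p$. They gave no lower bounds. We study a general form of their proposal.

> **Differential Link Assumption (DL):** The functions $m$ and $p$ satisfy a smooth equation $F(x,m,\nabla m,\dots,p,\nabla p,\dots)=0$, of order $r\ge1$ in $m$ and of order $q\ge 0$ in $p$.

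This includes the assumption that $m$ is harmonic for the density-weighted Laplacian, and the assumption that $m$ is constant along the gradient lines of $p$. Sometimes DL holds automatically. Let $X$ be the age and size of an individual observed at an independent uniform age, and let $Y$ be its growth rate. Conservation of mass gives $\partial_1p+\partial_2(mp)=0$. Here cross-sectional records are unlabeled data and follow-up records are labeled data.

We determine the minimax risk at a point for every link that satisfies an open and dense condition on its linearization. We assume that $D\ge2$, and that $m$ and $p$ have $t>\max(r,q)+D/2$ derivatives beyond those in the link. For the lower bounds the link is imposed on a small ball around the point. Under these conditions we find the following.

1. If the link is elliptic in $m$, labels contribute only $1/n$ to the risk. When $q\le r$, the whole nonparametric part of the risk is governed by $N$.

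2. If the link is not elliptic and $q=r$, the risk is that of ordinary regression with $\sqrt{nN}$ labels, until it reaches the rate for dimension $D-1$. This square-root law does not depend on the order of the link or on its nonlinearity.

3. If the link is not elliptic and $q<r$, unlabeled data do not improve the rate.

The rates are unchanged when the link is linear in finitely many unknown, identifiable parameters. For conservation laws such as the growth equation, any $t>0$ is enough.

Other analyses of semi-supervised rates use clusters, manifolds or density-sensitive distances (Rigollet, 2007; Singh et al., 2008; Niyogi, 2013; Azizyan et al., 2013). Regression under a differential equation that does not involve $p$ is studied in physics-informed learning (Doumèche et al., 2024). In that setting the rate $n^{-2s/(2s+D-1)}$ appears in Doumèche (2026), for linear equations with constant coefficients. Brogat-Motte et al. (2026) bound the risk of kernel methods that enforce a linear constraint through a second finite sample. Products of two sample sizes also arise, for a different reason, under covariate shift (Zamolodtchikov, 2026). We know of no earlier matching bounds in $(n,N)$ for a general class of differential links.

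Our interest is in what can be achieved statistically, and we make no attempt at efficient computation.

## 2 Preliminaries

Let $\Omega=[0,1]^D$ with $D\ge2$. The covariates $X_1,\dots,X_N$ are independent with density $p$ on $\Omega$. For $i\le n\le N$ we observe $Y_i=m(X_i)+\epsilon_i$, where the $\epsilon_i$ are independent standard normal variables, independent of the covariates.

Fix an interior point $x_0$ and an open ball $U\subset\Omega$ centered at $x_0$. Write
$$J(m,p)=\big((\partial^\beta m)_{|\beta|\le r},\ (\partial^\beta p)_{|\beta|\le q}\big)$$
for the vector of derivatives that enter the link. Given a known real $C^\infty$ function $F$, assumption DL reads
$$F\big(x,J(m,p)(x)\big)=0,\qquad x\in U. \tag{1}$$
Linearizing (1) at a pair $(m,p)$ in a direction $(u,v)$ gives $Pu+Qv$, where $P$ and $Q$ are linear differential operators of orders $r$ and $q$. If $z=J(m,p)(x_0)$, their principal symbols at $x_0$ are
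$$a_z(\xi)=\sum_{|\beta|=r}\frac{\partial F}{\partial m_\beta}(x_0,z)\,\xi^\beta,\qquad b_z(\xi)=\sum_{|\beta|=q}\frac{\partial F}{\partial p_\beta}(x_0,z)\,\xi^\beta .$$

Fix a $C^\infty$ reference pair $(m_0,p_0)$, with $p_0$ a positive density, that satisfies the link on a fixed neighborhood of $x_0$ containing $U$. Put $z_0=J(m_0,p_0)(x_0)$, $a=a_{z_0}$ and $b=b_{z_0}$. We call the link *nondegenerate* if
$$\nabla a(\xi)\ne0\quad\text{for all real }\xi\ne0, \tag{2}$$
and one of the following holds.

* *Elliptic case:* $a(\xi)\neq0$ for all real $\xi\ne0$, and $b$ is not the zero polynomial.
* *Propagating case:* $a(\xi_0)=0$ and $b(\xi_0)\ne0$ for some real $\xi_0\ne0$.

Such pairs $(a,b)$ form an open and dense set. Indeed, (2) holds whenever the discriminant of $a$ is nonzero, simple zeros persist under perturbation, and $b$ can be perturbed so as not to vanish at a given point.

For $t>0$ set
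$$s=r+t,\qquad \alpha=q+t,\qquad \nu=r-q,\qquad d=\max(r,q).$$
Let $Z$ be any compact neighborhood of $z_0$ such that every $a_z$, $z\in Z$, satisfies (2). In the elliptic case we also require every $a_z$ to be elliptic. The model is
$$\Theta=\Big\{(m,p):\ \|m\|_{C^s}\le K,\ \ \|p\|_{C^\alpha}\le K,\ \ p\ge 1/K,\ \ \textstyle\int p=1,\ \ J(m,p)(x_0)\in Z,\ \ (1)\text{ holds}\Big\},$$
where $K$ is large enough that $(m_0,p_0)$ satisfies the inequalities strictly. The pointwise minimax risk is
$$R_{n,N}=\inf_{\widehat m}\ \sup_{(m,p)\in\Theta}\mathbb E\big(\widehat m(x_0)-m(x_0)\big)^2 .$$
Without the link, this risk has order $n^{-2s/(2s+D)}$ for every $N$.

We write $\|\cdot\|$ for the $L^2$ norm on the domain in question, $H^j$ for the Sobolev space on $\mathbb R^D$, and $B_R$ for the ball of radius $R$ about $0$. Constants in $\lesssim$ and $\asymp$ may depend on the model, but never on sample sizes, bandwidths or frequencies.

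We will often *zoom in*. This means substituting $x_0+\rho x$ for $x$ and multiplying the link by $\rho^r$, for a small fixed $\rho$. If the coefficients of $P$ were bounded in $C^j$ with $j\ge1$, they then differ from those of $P_0=a_z(\partial)$ by $O(\rho)$ in $C^j(B_3)$. Norms of functions change only by factors that depend on $\rho$.

## 3 The Two Kinds of Link

Define
$$\varrho_{n,N}=\begin{cases} n^{-1}+N^{-2s/(2\alpha+D)} & \text{in the elliptic case,}\\[2pt] n^{-2s/(2s+D-1)}+(nN)^{-s/(s+\alpha+D)} & \text{in the propagating case.}\end{cases} \tag{3}$$
In the elliptic case with $2\nu=D$, the second term is to be replaced by $(\log N)/N$.

**Theorem 1.** *Suppose that the link is nondegenerate and $t>d+D/2$. Then, for all large $n$ and all $N\ge n$,*
$$R_{n,N}\lesssim\min\big\{n^{-2s/(2s+D)},\ \varrho_{n,N}\big\}. \tag{4}$$
*If the radius of $U$ is below a constant depending only on $F$, $(m_0,p_0)$, $x_0$ and $t$, the reverse inequality also holds.*

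The upper bound is proved in Section 4 and the lower bound in Section 5. When $q\le r$, the minimum in (4) has the order of $\varrho_{n,N}$.

For a propagating link with $q=r$, the theorem gives
$$R_{n,N}\asymp\big(\sqrt{nN}\,\big)^{-2s/(2s+D)}\qquad\text{for}\quad n\le N\le n^{1+2/(2s+D-1)} .$$
In this range only the product of the sample sizes matters. Beyond it, more unlabeled data do not change the rate. For a propagating link with $q<r$, the second term in (3) never exceeds the first, so the labeled sample alone attains the optimal rate.

Here are some examples.

| Link | $(r,q)$ | Condition at $x_0$ | Rate |
|---|---|---|---|
| $\Delta m=\Delta p$ | $(2,2)$ | none | $n^{-1}+N^{-2s/(2s+D)}$ |
| $\operatorname{div}(p^2\nabla m)=0$, $D\ge3$ | $(2,1)$ | $\nabla m_0\ne0$ | $n^{-1}+N^{-2s/(2s+D-2)}$ |
| $\nabla m\cdot\nabla p=0$ | $(1,1)$ | $\nabla m_0\neq 0$, $\nabla p_0\ne0$ | $n^{-2s/(2s+D-1)}+(nN)^{-s/(2s+D)}$ |
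| $\partial_1p+\partial_2(mp)=0$ | $(1,1)$ | none | $n^{-2s/(2s+D-1)}+(nN)^{-s/(2s+D)}$ |
| $p^2\lvert\nabla m\rvert^2=1$ | $(1,0)$ | none | $n^{-2s/(2s+D-1)}$ |

The first link is the part of the Hessian assumption that the estimator of Lafferty and Wasserman (2007) uses when its bandwidth is scalar. The second is the population form of the harmonic method of Zhu et al. (2003). Its exponent in $N$ agrees with the one Chaubet and Divol (2025) found for eigenfunctions of weighted Laplacians. The last link says that $m$ is locally a density-sensitive distance function.

A rough calculation shows where the square root comes from. Take $D=2$ and $\partial_1m=\partial_2p$, and average the labels over a box with sides $\ell$ and $h$. The variance is $1/(n\ell h)$. The bias due to the long side $\ell$ is an integral of $\partial_2p$, which the covariates estimate with variance $\ell/(Nh^3)$. The choice $\ell=h\sqrt{N/n}$ makes both variances equal to $1/(\sqrt{nN}\,h^2)$. A general link has no single direction along which to average, and the next section supplies a substitute.

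## 4 Optimal Semi-Supervised Bias Correction

### 4.1 A Stability Inequality

The first lemma is a version of the sup-norm bound for quasimodes; see Koch et al. (2007), and Smith (2006) for rough metrics. Its product form produces the square-root law.

**Lemma 1.** *There are $\delta,\kappa>0$ such that the following holds uniformly in $z\in Z$. Let $P'=\sum_{|\beta|=r}a_\beta(x)\partial^\beta$ have real coefficients within $\delta$ of those of $a_z(\partial)$ in $C^1(\mathbb R^D)$. Let $\lambda\ge1$ and $\frac12\le|\eta|\le2$. If $w$ is a Schwartz function with Fourier support in $\{|\xi-\lambda\eta|\le\kappa\lambda\}$, then*
$$\|w\|_\infty^2\lesssim\lambda^{D-1}\|w\|\big(\|w\|+\lambda^{1-r}\|P'w\|\big).$$

*Proof.* Write $w=e^{i\lambda\eta\cdot x}f$ and $a(x,\xi)=\sum a_\beta(x)\xi^\beta$. Then
$$i^{-r}e^{-i\lambda\eta\cdot x}P'w=\sum_{|\gamma|\le r}\lambda^{r-|\gamma|}c_\gamma(x)(-i\partial)^\gamma f,\qquad c_\gamma=\frac{\partial_\xi^\gamma a(x,\eta)}{\gamma!}. \tag{5}$$
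The $c_\gamma$ are real and bounded in $C^1$. Let $e$ be the unit vector along $\nabla a_z(\eta)$. By (2), for small $\delta$ we have $e\cdot\nabla_\xi a(x,\eta)\ge c_0>0$ for all $x$.

Put $E=\sup_\tau\int_{x\cdot e=\tau}|f|^2$, which is finite. Each derivative $\partial^\gamma f$ is the convolution of $f$ with a kernel of $L^1$ norm $O((\kappa\lambda)^{|\gamma|})$. Hence
$$\|\partial^\gamma f\|\lesssim(\kappa\lambda)^{|\gamma|}\|f\|,\qquad \sup_\tau\int_{x\cdot e=\tau}|\partial^\gamma f|^2\lesssim(\kappa\lambda)^{2|\gamma|}E,$$
with constants independent of $\kappa\le1$.

Multiply (5) by $\bar f$, integrate over $\{x\cdot e>\tau\}$ and take imaginary parts. The term $\gamma=0$ vanishes. Since $\operatorname{Im}(\bar f(-i\partial_j)f)=-\frac12\partial_j|f|^2$, the divergence theorem shows that the terms with $|\gamma|=1$ add up to at least
$$\lambda^{r-1}\Big(\frac{c_0}2\int_{x\cdot e=\tau}|f|^2-C\|f\|^2\Big).$$
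For $|\gamma|\ge2$, the function $\operatorname{Im}(\bar f(-i\partial)^\gamma f)$ is the divergence of a vector field made of products $\partial^{\gamma'}f\,\partial^{\gamma''}\bar f$ with $|\gamma'|+|\gamma''|=|\gamma|-1$. One integration by parts bounds these terms by $C\kappa\lambda^{r-1}(E+\|f\|^2)$.

Taking the supremum over $\tau$ gives
$$\tfrac12c_0E\le\lambda^{1-r}\|P'w\|\|w\|+C\|w\|^2+C\kappa E .$$
Choose $\kappa$ small enough to absorb the last term. On each hyperplane $x\cdot e=\tau$, the function $f$ has frequencies at most $\kappa\lambda$. So $\|f\|_\infty^2\lesssim\lambda^{D-1}E$. $\square$

Now let $P,Q$ be the linearization at any pair in $\Theta$. Their coefficients are bounded in $C^{d+1}$, because $t>d+1$. Zoom in so that $B_3\subset U$, and modify the coefficients outside $B_1$. We may then assume that $P$ and $Q$ are defined on $\mathbb R^D$, and that the coefficients of $P-P_0$ are at most $\delta$ in $C^{d+1}$, for a $\delta$ as small as we need. One value of $\rho$ serves for all of $\Theta$.

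Fix $\chi\in C_c^\infty(B_{1/2})$ equal to 1 near $0$. Fix a real radial $\pi\in C_c^\infty(B_2)$ equal to 1 on $B_1$, and let $\Pi_h$ be the Fourier multiplier $\pi(h\xi)$. For $h\in\{1,\frac12,\frac14,\dots\}$ define the kernel smoother
$$\ell_h(u)=\Pi_h(\chi u)(0).$$
Its kernel has integral one and all higher moments zero, so
$$|\ell_h(u)-u(0)|\lesssim h^s\|u\|_{C^s}. \tag{6}$$

**Lemma 2.** *For all $u\in C^r(\bar U)$ and $v\in C^q(\bar U)$,*
$$\ell_h(u)^2\lesssim V(h)\,\big(n\|u\|^2+N\|v\|^2+n\|Pu+Qv\|_\infty^2\big). \tag{7}$$
*Here $V(h)$ is the minimum of $1/(nh^D)$ and*
$$\frac1{nh^{D-1}}+\frac1{\sqrt{nN}\,h^{D-\min(\nu,1)}}\quad\text{(propagating case)},\qquad \frac1n+\frac1N\int_{|\xi|\le2/h}\frac{d\xi}{(1+|\xi|^2)^{\nu}}\quad\text{(elliptic case)}.$$

*Proof.* The bound with $1/(nh^D)$ is the Cauchy–Schwarz inequality. Put $f=Pu+Qv$.

*Propagating case.* Let $P'=\sum_{|\beta|=r}a_\beta\partial^\beta$ be the principal part of $P$. Leibniz' rule gives
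$$\sum_{|\beta|=r}\partial^\beta(a_\beta\chi u)=\chi f-\chi Qv+g,\qquad \|g\|_{H^{1-r}}\lesssim\|u\|,\quad\|\chi Qv\|_{H^{-q}}\lesssim\|v\|. \tag{8}$$
Write $\Pi_h-\Pi_1$ as a sum over dyadic $\lambda\in[2,1/h]$ of multipliers $\Gamma=\mu(\xi/\lambda)$. Here $\mu$ runs through a fixed finite set of smooth functions, each supported within $\kappa$ of a point $\eta$ with $\frac12\le|\eta|\le2$.

Let $w=\Gamma(\chi u)$. The kernel $k$ of $\partial^\beta\Gamma$ satisfies $\int|x||k(x)|\,dx\lesssim\lambda^{r-1}$. Hence the commutator $[a_\beta,\partial^\beta\Gamma]$ has norm $O(\lambda^{r-1})$ on $L^2$. Applying $\Gamma$ to (8), we get
$$\|P'w\|\lesssim\|f\|_\infty+\lambda^q\|v\|+\lambda^{r-1}\|u\| .$$
By Lemma 1,
$$|w(0)|^2\lesssim\lambda^{D-1}\|u\|\big(\|u\|+\|f\|_\infty\big)+\lambda^{D-\min(\nu,1)}\|u\|\|v\| .$$
Both exponents are positive, so the square roots sum geometrically in $\lambda$. Also $|\Pi_1(\chi u)(0)|\lesssim\|u\|$. Now (7) follows from
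$$2\|u\|\|v\|\le(nN)^{-1/2}\big(n\|u\|^2+N\|v\|^2\big).$$

*Elliptic case.* Since $D\ge2$, the order $r$ is even and $a_z$ has constant sign. After a change of sign, the Fourier symbol of $P_0$ is positive away from $0$. Let $H^{j,\mu}$ be the Sobolev space based on $L^\mu$. By Mikhlin's multiplier theorem, $(1+P_0)^{-1}$ maps $H^{-j,\mu}$ boundedly to $H^{r-j,\mu}$. For small $\delta$, a Neumann series gives the same for $G=(1+P)^{-1}$, for $0\le j\le d$ and $2\le\mu\le2D$.

Suppose that on a ball $B\subset B_1$ we have $u=u_1+u_2$, where
$$\|u_1\|_{H^\nu}\lesssim\|v\|,\qquad\|u_2\|_{L^\mu}\lesssim\|u\|+\|f\|_\infty . \tag{9}$$
This is true on $B_1$ with $\mu=2$ and $u_1=0$. For $\zeta\in C_c^\infty(B)$, the operator $T=[P,\zeta]+\zeta$ has order $r-1$, and
$$\zeta u=G(Tu_1-\zeta Qv)+G(Tu_2+\zeta f).$$
The first term is $O(\|v\|)$ in $H^\nu$. The second is $O(\|u\|+\|f\|_\infty)$ in $H^{1,\mu}$. By Sobolev embedding, $\zeta u$ satisfies (9) with $1/\mu$ lowered by $1/(2D)$.

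Repeat this $D$ times on nested balls, with $\zeta=\chi$ at the last step. Then $\chi u=u_1+u_2$ satisfies (9) with $\mu=\infty$. Bound $\Pi_hu_1(0)$ by Cauchy–Schwarz in the frequency domain, and use $|\Pi_hu_2(0)|\lesssim\|u_2\|_\infty$. $\square$

### 4.2 The Estimator

The estimator is a one-step correction of a pilot. Its weights come from (7) by duality, as in the theory of optimal recovery (Donoho, 1994). We return to the original coordinates.

Use the first $\lfloor n/2\rfloor$ labeled points to estimate $m$ and $p$ in the sup norm. Standard truncated piecewise polynomial estimators attain the rates $(\log n/n)^{s/(2s+D)}$ and $(\log n/n)^{\alpha/(2\alpha+D)}$, in every moment; see Stone (1982) and Tsybakov (2009).

Measure the distance between two pairs by the sum of the two sup norms, each divided by its rate. From a countable dense subset of $\Theta$, choose a pair $(\widetilde m,\widetilde p)$ whose distance to the estimates is within 1 of the infimum. This pilot has the same rates, and it satisfies the link exactly.

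Put $u=m-\widetilde m$, $v=p-\widetilde p$ and $e=\|u\|_{C^r}+\|v\|_{C^q}$. Interpolation between Hölder norms gives $e\lesssim\|u\|_\infty^{t/s}+\|v\|_\infty^{t/\alpha}$. Since $t>d+D/2$,
$$\mathbb E\,e^4\lesssim(\log n/n)^{4t/(2t+2d+D)}\lesssim1/n. \tag{10}$$
Let $P,Q$ be the linearization at the pilot. Both pairs satisfy (1), so Taylor's theorem gives
$$\|Pu+Qv\|_{L^\infty(U)}\lesssim e^2. \tag{11}$$

Apply the Hahn–Banach theorem to (7) in $L^2(U)\times L^2(U)\times C(\bar U)$. It gives functions $\varphi,\psi$ supported on $U$ and a functional $\mathcal M$, all depending only on the pilot, such that for all $u',v'$
$$\ell_h(u')=\langle\varphi,u'\rangle+\langle\psi,v'\rangle+\mathcal M(Pu'+Qv'), \tag{12}$$
$$\|\varphi\|^2+\|\mathcal M\|^2\lesssim nV(h),\qquad\|\psi\|^2\lesssim NV(h).$$

Let $I$ index the labeled points not used by the pilot, and let $I'$ index all points not used by the pilot. Define
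$$\widehat m(x_0)=\widetilde m(x_0)+\frac1{|I|}\sum_{i\in I}\frac{\varphi(X_i)\big(Y_i-\widetilde m(X_i)\big)}{\widetilde p(X_i)}+\frac1{|I'|}\sum_{i\in I'}\psi(X_i)-\int\psi\,\widetilde p .$$
The first sum smooths the residuals. The remaining terms use the covariates to remove its bias.

*Proof of the upper bound in Theorem 1.* Condition on the pilot. The variance is at most a constant times $\|\varphi\|^2/n+\|\psi\|^2/N\lesssim V(h)$. By (11) and (12), the mean is
$$\widetilde m(x_0)+\langle\varphi,u\rangle+\langle\varphi,uv/\widetilde p\rangle+\langle\psi,v\rangle=\widetilde m(x_0)+\ell_h(u)+O\big(\sqrt{nV(h)}\,e^2\big).$$
By (6) and (10), the risk is therefore $O(h^{2s}+V(h))$. Minimizing over dyadic $h$ gives (4). $\square$

## 5 Lower Bounds

We need a second solution of (1) that differs from $(m_0,p_0)$ at $x_0$ and that neither sample can detect. We first solve the linearized link approximately, with waves that focus at $x_0$. We then correct them to an exact solution of the nonlinear link.

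In this section $x_0=0$, and $U$ has small radius $\rho$, so that it becomes $B_1$ after zooming in. The operators $P,Q$ are the linearization at $(m_0,p_0)$. They have smooth coefficients and principal symbols $a(x,\xi)$ and $b(x,\xi)$. Fix an even integer $k>s+D+2$ and an integer $M>k+d+2t$.

### 5.1 Focusing Waves

A *packet of scale $h$* is a pair of smooth real functions $(u,v)$ on $2U$ such that, for $|\beta|\le M$,
$$|\partial^\beta u|\lesssim h^{s-|\beta|},\qquad|\partial^\beta v|\lesssim h^{\alpha-|\beta|},\qquad\|Pu+Qv\|_{C^M}\lesssim h^M,\qquad|u(0)|\gtrsim h^s. \tag{13}$$
We call the packet *hidden* if also
$$n\|u\|^2+N\|v\|^2\lesssim1,\qquad h\le h_n:=n^{-1/(2s+D)}. \tag{14}$$

**Lemma 3.** *Let $\varrho$ be either of the two terms of $\varrho_{n,N}$. For large $n$ there is a hidden packet with $h^{2s}=\min(h_n^{2s},\varrho)$.*

*Proof.* Put $\lambda=1/h$. We use the following bound of Hörmander (1973). Let $S(x,y)$ be real and smooth on an open subset of $\mathbb R^j\times\mathbb R^j$. Let $A$ be smooth with compact support there, and suppose $\det\partial_x\partial_yS\ne0$ on that support. Then
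$$\Big\|\int e^{i\lambda S(\cdot,y)}A(\cdot,y)f(y)\,dy\Big\|\lesssim\lambda^{-j/2}\|f\|. \tag{15}$$

*Propagating case.* Relabel the coordinates so that $\partial_1a(\xi_0)\ne0$, and write $x=(x_1,x')$. Take a parameter $y=(\tau,\eta)\in\mathbb R\times\mathbb R^{D-1}$ near $y_0=(0,\xi_0')$. We look for waves with $v=\tau(i\lambda)^\nu u$, using the method of Lax (1957).

The noncharacteristic Hamilton–Jacobi problem
$$(a+\tau b)(x,\nabla_xS)=0,\qquad S|_{x_1=0}=x'\cdot\eta,\qquad\nabla_xS(0,y_0)=\xi_0$$
has a smooth real solution $S(x,y)$ near $(0,y_0)$. For any amplitude $A$,
$$\big(P+\tau(i\lambda)^\nu Q\big)(e^{i\lambda S}A)=e^{i\lambda S}\sum_{j=1}^d(i\lambda)^{r-j}\,\mathcal T_jA,$$
where the differential operators $\mathcal T_j$ do not depend on $\lambda$. The operator $\mathcal T_1$ is $\nabla_\xi(a+\tau b)(x,\nabla_xS)\cdot\nabla$ plus a function. This vector field is transverse to $\{x_1=0\}$.

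We can therefore solve successive transport equations for a finite sum $A=\sum_j(i\lambda)^{-j}A_j(x,y)$, with $A=1$ on $\{x_1=0\}$, that makes the right side $O(h^M)$ in $C^M$. All of this takes place on a fixed neighborhood of $0$, which contains $3U$ when $\rho$ is small.

For a probability measure $\Xi$ supported near $y_0$, put
$$u=h^s\operatorname{Re}\int e^{i\lambda S}A\,d\Xi(y),\qquad v=h^s\operatorname{Re}\int\tau(i\lambda)^\nu e^{i\lambda S}A\,d\Xi(y).$$
Then $u(0)=h^s$, and (13) holds because $\alpha=s-\nu$. At $(0,y_0)$ we have
$$\partial_{x'}\partial_\eta S=\mathrm{Id},\qquad\partial_{x'}\partial_\tau S=0,\qquad\partial_{x_1}\partial_\tau S=-b(\xi_0)/\partial_1a(\xi_0)\ne0 .$$
So (15) applies with $j=D$. It also applies in the variables $(x',\eta)$ with $j=D-1$, uniformly in small $x_1$.

For the first term of $\varrho_{n,N}$, let $\tau=0$ under $\Xi$, and let $\eta$ have a fixed smooth density. Then $v=0$ and $\|u\|^2\lesssim h^{2s+D-1}=1/n$.

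For the second term, fix a smooth density $g$ that is supported near $y_0$ and even in $\tau$. Let $\Xi$ have density $\varepsilon^{-1}g(\tau/\varepsilon,\eta)$, where $\varepsilon=nh^{2s+D}\le1$. By (15),
$$\|u\|^2\lesssim h^{2s+D}/\varepsilon=1/n,\qquad\|v\|^2\lesssim h^{2\alpha+D}\varepsilon=nh^{2(s+\alpha+D)}\le1/N .$$

*Elliptic case.* For the term $1/n$, zoom in and solve $Pw=P1$ on $B_3$ with zero Dirichlet data. Up to sign, $P_0$ is coercive on $H_0^{r/2}(B_3)$. Both $P-P_0$ and the function $P1$ are $O(\rho)$. The Lax–Milgram theorem and interior regularity thus give a smooth solution with $|w(0)|\le\frac12$ when $\rho$ is small. Take $u=n^{-1/2}(1-w)$ and $v=0$.

For the second term, fix a smooth density $g$ supported in a small ball, away from $0$, on which $b/a$ is nonzero. Put
$$u_\lambda=\int e^{i\lambda x\cdot y}A(x,y)g(y)\,dy,\qquad v_\lambda=-(i\lambda)^\nu\int e^{i\lambda x\cdot y}g(y)\,dy .$$
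Here $A=b(x,y)/a(x,y)+\sum_{j\ge1}(i\lambda)^{-j}A_j$ is a finite sum. Each $A_j$ is found from the earlier terms by dividing by $a(x,y)$, and we take enough terms that $\|Pu_\lambda+Qv_\lambda\|_{C^M}\lesssim\lambda^{-2M}$.

As $\lambda\to\infty$, $u_\lambda(0)$ tends to a nonzero real number. Also $\|u_\lambda\|\lesssim\lambda^{-D/2}$ by (15), and $\|v_\lambda\|_{L^2(\mathbb R^D)}\lesssim\lambda^{\nu-D/2}$. If $2\nu\ne D$, take $(u,v)=h^s\operatorname{Re}(u_\lambda,v_\lambda)$. Then $\|u\|^2\lesssim h^{2s+D}\le1/n$ and $\|v\|^2\lesssim h^{2\alpha+D}\le1/N$.

If $2\nu=D$, then $h^{2s}=(\log N)/N$. Average $h^s\operatorname{Re}(u_\lambda,v_\lambda)$ over the dyadic $\lambda\in[h^{-1/2},h^{-1}]$, whose number is of order $\log N$. The $v_\lambda$ have disjoint Fourier supports, so $\|v\|^2\lesssim h^{2s}/\log N=1/N$. Moreover $\|u\|^2\lesssim h^{2s+D/2}\lesssim1/n$, and (13) still holds. $\square$

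### 5.2 Exact Solutions of the Link

Inverting a non-elliptic $P$ gains only $r-1$ derivatives, so the ordinary implicit function theorem does not apply. Goodman and Yang (1988) overcame this obstacle to local solvability by Nash–Moser iteration. We need bounds that are explicit in $h$, and we obtain them by differentiating the equation and using a fixed point theorem.

Throughout this subsection we have zoomed in, and $P_0=a(\partial)$. The linear step follows the argument of Hörmander (1955).

**Lemma 4.** *There are $\delta_0,C_0>0$, depending only on $a$, with the following property. Let $P'=\sum_{|\beta|=r}a_\beta\partial^\beta$ have real coefficients within $\delta_0$ of those of $P_0$ in $C^1(\mathbb R^D)$. For each real $g\in L^2$ there is a real $W$ such that $P'W=g$ on $B_3$ and $\|W\|_{H^{r-1}}\le C_0\|g\|$.*

*Proof.* Let $P^\sharp\zeta=\sum\partial^\beta(a_\beta\zeta)$, which is the adjoint of $P'$ up to sign. By the Hahn–Banach theorem, it suffices to show that $\|\zeta\|\lesssim\|P^\sharp\zeta\|_{H^{1-r}}$ for real $\zeta\in C_c^\infty(B_3)$.

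Let $A_j=(1-\Delta)^{1-r}(\partial_ja)(\partial)$, a multiplier of order $1-r$. The operator $[P^\sharp,x_j]$ differs from $(\partial_ja)(\partial)$ by $O(\delta_0)$ as a map from $L^2$ to $H^{1-r}$. Hence, with the unitary Fourier transform,
$$\sum_j\big\langle[P^\sharp,x_j]\zeta,A_j\zeta\big\rangle=\int\frac{|\nabla a(\xi)|^2}{(1+|\xi|^2)^{r-1}}|\widehat\zeta(\xi)|^2d\xi+O(\delta_0)\|\zeta\|^2\ge c\|\zeta\|^2 .$$
The last step uses (2), together with the bound $|\widehat\zeta|\lesssim\|\zeta\|$, which limits the mass of $\widehat\zeta$ near $0$.

On the other hand,
$$\big\langle[P^\sharp,x_j]\zeta,A_j\zeta\big\rangle=(-1)^r\Big\langle x_j\zeta,\ A_jP^\sharp\zeta+\sum_\beta[a_\beta,\partial^\beta A_j]\zeta\Big\rangle-\langle x_jP^\sharp\zeta,A_j\zeta\rangle .$$
The commutator of a Lipschitz function $f$ with a first-order pseudodifferential operator has norm $O(\|\nabla f\|_\infty)$ on $L^2$ (Calderón, 1965; Coifman and Meyer, 1978). Since $\zeta$ and $P^\sharp\zeta$ are supported in $B_3$, the right side is at most $C\|\zeta\|\|P^\sharp\zeta\|_{H^{1-r}}+C\delta_0\|\zeta\|^2$. Take $\delta_0$ small. $\square$

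**Lemma 5.** *Suppose that $t>d+D/2$ and $\rho$ is small. If $(u,v)$ is a packet of sufficiently small scale $h$, there is a real function $w$ such that $(m_0+u+w,\ p_0+v)$ satisfies (1), and*
$$\|w\|\lesssim h^{2t},\qquad\|\partial^\beta w\|_\infty\lesssim h^{2t-D/2-|\beta|}\quad\text{for }|\beta|\le s+1. \tag{16}$$

*Proof.* Fix $\omega\in C_c^\infty(B_2)$ equal to 1 on $B_1$. For $w$ on $\mathbb R^D$ define
$$\Phi(w)=P_0w+\omega\,\big\{F\big(x,J(m_0+u+w,\,p_0+v)\big)-P_0w\big\}.$$
We must find $w$ with $\Phi(w)=0$ on $B_1$.

*Step 1: expansion.* Let $\mathbf w=(\partial^\beta w)_{|\beta|\le r}$. Expanding $F$ about the reference pair gives
$$\Phi(w)=P_0w+\sum_{|\beta|\le r}c_\beta\,\partial^\beta w+\Phi(0)+\Psi(x,\mathbf w).$$
The $c_\beta$ are the coefficients of $\omega(P-P_0)$, so their $C^k$ norms are at most some $\delta=O(\rho)$. The function $\Psi$ is $\omega$ times the increment, between $J(u,v)$ and $J(u+w,v)$, of the second-order Taylor remainder of $F$.

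By (13), $|(h\partial)^\gamma J(u,v)|\lesssim h^t$ for $|\gamma|\le k$. It follows that, for $|\gamma|\le k$ and $|\mathbf w|\le1$,
$$|(h\partial)^\gamma\Phi(0)|\lesssim h^{2t},\qquad\Psi(x,0)=0,\qquad|(h\partial_x)^\gamma\nabla_{\mathbf w}\Psi|\lesssim h^t+|\mathbf w| . \tag{17}$$
The higher $\mathbf w$-derivatives of $(h\partial_x)^\gamma\Psi$ are bounded.

*Step 2: differentiating the equation.* Let $\Lambda=(1-h^2\Delta)^{k/2}$, which is a differential operator. Put $\sigma=C_1h^{2t}$, with $C_1$ to be chosen. Let $\mathcal B$ be the closed ball of radius $\sigma$ in real $H^{r-1}$. For $W\in\mathcal B$ set $w=\Lambda^{-1}W$. Plancherel's theorem gives
$$\|(h\partial)^\gamma\partial^\beta w\|\lesssim\begin{cases}\sigma & |\beta|<r,\ |\gamma|\le k,\\ \sigma/h & |\beta|=r,\ |\gamma|\le k-1.\end{cases} \tag{18}$$
Sobolev's inequality at scale $h$ then gives (16). Since $k/2<k-1-D/2$, it also gives $|(h\partial)^\gamma\mathbf w|\lesssim\sigma h^{-1-D/2}=o(h^t)$ for $|\gamma|\le k/2$.

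Apply $\Lambda$ to $\Phi(w)$ and collect the highest derivatives:
$$\Lambda\Phi(w)=P_WW+H(W),\qquad P_W=P_0+\sum_{|\beta|=r}\Big(c_\beta+\frac{\partial\Psi}{\partial\mathbf w_\beta}(x,\mathbf w)\Big)\partial^\beta . \tag{19}$$
By the chain rule, $H(W)$ is the sum of three kinds of terms.

* The term $\Lambda\Phi(0)$ has $L^2$ norm at most $C_2h^{2t}$.
* The terms $\Lambda(c_\beta\partial^\beta w)$ with $|\beta|<r$, and $[\Lambda,c_\beta]\partial^\beta w$ with $|\beta|=r$, have total norm at most $C_3\delta\sigma$ by (18). In the commutators at least one $h\partial$ falls on $c_\beta$, which cancels the factor $1/h$. The constant $C_3$ does not depend on $\rho$.
* Each remaining term comes from $\Psi$. It is a product of one factor covered by (18) and a compactly supported factor involving only derivatives of $\mathbf w$ of order at most $k/2$. By (17), the latter factor is uniformly $O(h^t)$. These terms have norm $O(h^{t-1}\sigma)=o(\sigma)$.

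The computation is valid for smooth $W$, and (19) extends by continuity to an identity in $H^{-1}$ on $\mathcal B$. The coefficients of $P_W-P_0$ have $C^1$ norm at most $\delta+O(h^{t-1})$. So Lemma 4 applies to $P_W$ when $\rho$ and $h$ are small.

*Step 3: a fixed point.* Take $\chi_1\in C_c^\infty(B_{3/2})$ equal to 1 on $B_1$, and $\chi_2\in C_c^\infty(B_3)$ equal to 1 on $B_2$. Let
$$T=\Lambda\,\chi_1\,\Lambda^{-1}(1-\chi_2).$$
On $|x|\ge\frac12$, the kernel of $\Lambda^{-1}$ and each of its derivatives are $O(e^{-c|x|/h})$. Therefore $\|T\|_{H^{-1}\to L^2}=o(1)$ as $h\to0$.

For $W\in\mathcal B$ let
$$\mathcal G(W)=\big\{W'\in\mathcal B:\ P_WW'+H(W)=-T\Lambda\Phi(w)\ \text{ on }B_3\big\}.$$
This set is convex. By Lemma 4, the equation has a solution of norm at most $C_0\big(C_2h^{2t}+C_3\delta\sigma+o(\sigma)\big)$. Choose $\rho$ so that $C_0C_3\delta\le\frac13$, then put $C_1=3C_0C_2$, and then take $h$ small. This makes $\mathcal G(W)$ nonempty.

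In the weak topology $\mathcal B$ is compact and metrizable. If $W_j\to W$ weakly, the derivatives of $\mathbf w_j$ of order at most $k/2$ converge locally uniformly, by compact embedding. Thus the coefficients of $P_{W_j}$ converge in $C^1$. By the product structure in Step 2, $H(W_j)\to H(W)$ weakly in $L^2$. Together with (19), this shows that $\mathcal G$ has closed graph.

A map with closed graph and nonempty convex values, from a compact convex subset of a locally convex space into its subsets, has a fixed point (Fan, 1952). So $W\in\mathcal G(W)$ for some $W$.

For this $W$, the distribution $f=\Lambda\Phi(w)$ satisfies $\chi_2f=-Tf$, because $Tf$ is supported where $\chi_2=1$. Hence
$$\Phi(w)=\Lambda^{-1}\chi_2f+\Lambda^{-1}(1-\chi_2)f=(1-\chi_1)\Lambda^{-1}(1-\chi_2)f,$$
and this vanishes on $B_1$. $\square$

### 5.3 The Two-Point Argument

*Proof of the lower bound in Theorem 1.* Take a hidden packet from Lemma 3 and multiply it by a small constant $c$. Call the result $(u,v)$, and take $w$ from Lemma 5. Fix a smooth density $\zeta$ on $\Omega$ that vanishes on $U$, and put
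$$m_1=m_0+\omega(u+w),\qquad p_1=p_0+\omega v-\zeta\int\omega v .$$
This pair satisfies (1), and $\int p_1=1$.

Since $2t>s+D/2$, the bounds (16) give $\|w\|_{C^s}=o(1)$ and $w(0)=o(h^s)$. They also give $\|w\|\lesssim h^{s+D/2}\le n^{-1/2}$. By (13), the Hölder norms of $m_1-m_0$ and $p_1-p_0$ are $O(c)+o(1)$, and $J(m_1,p_1)\to J(m_0,p_0)$ uniformly. So $(m_1,p_1)\in\Theta$ when $c$ is small and $n$ is large.

By (14), the Kullback–Leibler divergence between the two laws of the data is
$$N\,\mathrm{KL}(p_1,p_0)+\frac n2\int(m_1-m_0)^2p_1\ \lesssim\ N\|v\|^2+n\|u\|^2+n\|w\|^2\ \lesssim\ 1 .$$
Also $|m_1(x_0)-m_0(x_0)|\gtrsim h^s$. Le Cam's method (Tsybakov, 2009, Theorem 2.2) gives $R_{n,N}\gtrsim h^{2s}=\min(h_n^{2s},\varrho)$. Adding the bounds for the two terms $\varrho$ of $\varrho_{n,N}$ completes the proof. $\square$

## 6 Weakening the Assumptions

### 6.1 Links With Unknown Parameters

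Lafferty and Wasserman (2007) regarded a parametrized link as more realistic than a known one. Let $F_\theta=F+\sum_j\theta_jF_j$, where the finitely many $F_j$ are smooth functions of the same arguments as $F$. The parameter $\theta$ ranges over a compact set containing $0$. Assume that the conditions imposed on $Z$ hold for every $F_\theta$.

Define $\Theta'$ like $\Theta$, with two changes. The link is $F_\theta=0$ for some unknown $\theta$. The Gram matrix in $L^2(U)$ of the functions $f_j=F_j(\cdot,J(m,p))$ must have eigenvalues at least a fixed $c_0>0$. Assume that $(m_0,p_0)$ satisfies this last condition strictly.

**Theorem 2.** *Under these assumptions and those of Theorem 1, both conclusions of Theorem 1 hold for $\Theta'$.*

*Proof.* The alternatives of Section 5.3 belong to $\Theta'$ for large $n$, which gives the lower bound.

For the upper bound, choose the pilot in $\Theta'$, with parameter $\widetilde\theta$. Let $P,Q$ linearize $F_{\widetilde\theta}$ at the pilot, and let $\mathcal E$ be the span of the pilot's functions $\widetilde f_j$. Subtracting the two links gives $\sum_j(\theta-\widetilde\theta)_jf_j=O(e)$, so $|\theta-\widetilde\theta|\lesssim e$. Taylor's theorem now shows that the sup-norm distance from $Pu+Qv$ to $\mathcal E$ is $O(e^2)$.

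It remains to prove (7) with this distance in place of $\|Pu+Qv\|_\infty$, since Section 4.2 then applies unchanged. For arbitrary $u,v$, write $Pu+Qv=g+f$ with $g\in\mathcal E$. On $\mathcal E$ the $L^2$, sup and $C^d$ norms are uniformly equivalent. Fix $\zeta\in C_c^\infty(U)$, with $0\le\zeta\le1$, that equals 1 outside a set of small measure. Integration by parts gives
$$\|g\|_\infty^2\lesssim\langle g,\zeta g\rangle=\langle Pu+Qv-f,\zeta g\rangle\lesssim\|g\|_\infty\big(\|u\|+\|v\|+\|f\|_\infty\big).$$
Thus $\|Pu+Qv\|_\infty\lesssim\|u\|+\|v\|+\|f\|_\infty$. Insert this in (7) and use $n\le N$. $\square$

### 6.2 Conservation Laws

For a conservation law no pilot is needed, and the smoothness threshold disappears.

**Theorem 3.** *Let the link be $\mathcal A(mp)+\mathcal Cp=0$, where $\mathcal A$ and $\mathcal C$ are linear operators of order $r=q$ with smooth real coefficients. Suppose that it is nondegenerate and propagating, and that $U$ is sufficiently small. Then for every $s>r$, all large $n$ and all $N\ge n$,*
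$$R_{n,N}\asymp n^{-2s/(2s+D-1)}+(nN)^{-s/(2s+D)} .$$

*Proof.* At $x_0$ the principal symbols of $\mathcal A$ and $\mathcal C$ are $a/p_0$ and $b-m_0a/p_0$. These again form a nondegenerate propagating pair.

The proof of Lemma 2 applies to the fixed smooth operators $(\mathcal A,\mathcal C)$. So (12) gives $\ell_h(mp)=\langle\varphi,mp\rangle+\langle\psi,p\rangle$. Therefore
$$\frac1n\sum_{i\le n}Y_i\varphi(X_i)+\frac1N\sum_{i\le N}\psi(X_i)$$
estimates $(mp)(x_0)$ with risk $O(h^{2s}+V(h))$. Divide it by a kernel estimate of $p(x_0)$, truncated to $[1/K,K]$. This adds $O(N^{-2s/(2s+D)})$ to the risk, which is within the stated rate.

For the lower bound, apply Lemmas 3 and 5 in the unknowns $(mp,p)$. The link is now linear, so $\Psi=0$ and $\Phi(0)=O(h^M)$ in $C^k$. The proof of Lemma 5 then works with $\sigma=C_1h^M$ and needs no condition on $t$.

Define $p_1$ as in Section 5.3, and put $m_1=\big(m_0p_0+\omega(u+w)\big)/p_1$. Since $\Xi$ is even in $\tau$, we have $v(0)=0$, and so $|m_1(x_0)-m_0(x_0)|\gtrsim h^s$. Also $\|m_1-m_0\|\lesssim n^{-1/2}$ and $\|m_1-m_0\|_{C^s}=O(c)+o(1)$. The argument of Section 5.3 finishes the proof. $\square$

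For the growth equation of the introduction, with $D=2$ and two derivatives, this local minimax risk is $n^{-4/5}+(nN)^{-1/3}$. Follow-up records alone give $n^{-2/3}$. About $n^{7/5}$ cross-sectional records are necessary and sufficient to reach the one-dimensional rate $n^{-4/5}$.

## 7 Conclusion

For a nondegenerate differential link and enough smoothness, the local value of unlabeled data depends on the link only through its two orders and on whether it is elliptic. With equal orders, the nonparametric part of the risk is governed by $N$ in the elliptic case. In the propagating case it is governed by $\sqrt{nN}$, down to the rate for dimension $D-1$. In both cases the optimal rate is attained by smoothing the labels and using the covariates to remove the bias, which is the strategy Lafferty and Wasserman proposed for matched Hessians.

We have not treated systems of several links, degenerate symbols, or lower bounds for integrated risk. We also do not know whether the threshold $t>d+D/2$ can be lowered for general nonlinear links.
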